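\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\pr}{(\mathbf{p}\|\mathbf{r})}
\newcommand{\Proof}{\textit{Proof}: }
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}

\begin{document}

\title{Optimal inequalities between Jensen-Shannon-Tsallis and Jeffreys-Tsallis divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Furuichi and Mitroi bounded the Jensen-Shannon-Tsallis divergence $JS_r$ from above in terms of the Jeffreys-Tsallis divergence $J_q$, for $r\le q$. We determine the best upper and lower bounds for all $r,q>0$, over positive distributions on finite sets of arbitrary size. For $1\le r\le 3$ we also determine the best bounds when any number $k$ of Jeffreys-Tsallis divergences is prescribed. One of these two bounds is attained by a pair on at most $k+1$ points which does not depend on $r$, and $[1,3]$ is exactly the set of $r>0$ for which this bound is valid for all $k$ and all orders. Finally, we show that an inequality for dual symmetric divergences, left open by Furuichi and Mitroi, is false for $6/7\le r<1$.
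\vspace{3mm}

\textbf{Keywords : } Tsallis relative entropy, Jeffreys divergence, Jensen-Shannon divergence, joint range, Chebyshev system and total positivity
\vspace{3mm}

\textbf{2020 Mathematics Subject Classification : } 94A17, 26D15 and 44A60

\section{Introduction}

In Tsallis statistics \cite{Tsa} the logarithm is replaced by $\ln_q x\equiv (x^{1-q}-1)/(1-q)$, whose inverse is denoted by $\exp_q$. By a \emph{pair} we mean two probability distributions $\mathbf p=\{p_1,\dots,p_n\}$ and $\mathbf r=\{r_1,\dots,r_n\}$ with positive entries, where $n$ is arbitrary. Their Tsallis relative entropy is
\[
D_q\pr\equiv-\sum_{j=1}^n p_j\ln_q\frac{r_j}{p_j}.
\]
Formulas at parameter $1$ are always understood as limits. The Jeffreys-Tsallis and Jensen-Shannon-Tsallis divergences are
\[
J_q\equiv D_q\pr+D_q(\mathbf r\|\mathbf p),\qquad
JS_r\equiv\frac12D_r\Big(\mathbf p\Big\|\frac{\mathbf p+\mathbf r}2\Big)+\frac12D_r\Big(\mathbf r\Big\|\frac{\mathbf p+\mathbf r}2\Big).
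\]
Extending inequalities of Lin \cite{Lin} and Crooks \cite{Cro}, Furuichi and Mitroi \cite[Theorem 3.5]{FM} proved
\begin{equation}\label{FM}
JS_r\le\min\left\{-\ln_r\frac{1+\exp_q(-\frac12J_q)}2,\ \frac14J_{\frac{1+r}2}\right\},\qquad 0\le r\le q.
\end{equation}
For related estimates see \cite{FMin,PPS}. Since $JS_0=0$, we assume $r,q>0$ from now on.

Sharp results are known in special cases. Nishiyama \cite{Nis} showed that, under a monotonicity condition, a two-point pair minimizes a symmetric $f$-divergence at given triangular discrimination. This yields the best upper bound for $r=2$. The analogue for total variation is in \cite{Gil,Sas}. The case $(r,q)=(1,1/2)$ is the relation between the capacity and the Bhattacharyya parameter of a binary-input symmetric channel \cite{GLM}. Taneja \cite[Section 5]{Tan} compared the two families through the ratio of the second derivatives of their generators. He obtained linear inequalities for particular parameters and remarked that the ratio is difficult to analyse in general. For arbitrary $f$-divergences, the problem has been reduced to a convex hull \cite{HV} and, under $k$ constraints, to an optimization over pairs on $k+2$ points \cite{GSS}. These reductions do not identify the extremal pairs.

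In this paper we identify them. Theorem \ref{main1} gives the best bounds on $JS_r$ at given $J_q$ for all $r,q>0$. There are three regimes, and the upper bound is strictly smaller than each term of (\ref{FM}) whenever $\mathbf p\ne\mathbf r$. Theorem \ref{main2} and Proposition \ref{other} give the best bounds at given $J_{q_1},\dots,J_{q_k}$, for every $k$ and $1\le r\le3$. Section 5 concerns the open problem of \cite{FM}.

\section{Symmetric divergences and mirror pairs}

For $0\le t<1$ we put
\[
\phi_r(t)\equiv\frac{(1+t)^r+(1-t)^r-2}{2(r-1)},\qquad
\psi_q(t)\equiv\frac{(1+t)^q(1-t)^{1-q}+(1-t)^q(1+t)^{1-q}-2}{q-1}.
\]
Let $\mathcal M$ be the set of finitely supported probability measures on $[0,1)$.

\begin{Def}
The measure of a pair is $\mu\equiv\sum_j m_j\delta_{t_j}\in\mathcal M$, where $m_j\equiv(p_j+r_j)/2$ and $t_j\equiv|p_j-r_j|/(p_j+r_j)$. For $\mu\in\mathcal M$, we denote by $N(\mu)$ the number of its atoms, each nonzero atom being counted twice.
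\end{Def}

The next representation is standard; compare \cite{Nis,GLM}.

\begin{Lem}\label{rep}
A pair with measure $\mu$ satisfies $JS_r=\int\phi_r\,d\mu$ and $J_q=\int\psi_q\,d\mu$. Every $\mu\in\mathcal M$ is the measure of a pair on $N(\mu)$ points.
\end{Lem}

\Proof The identities follow from $\{p_j,r_j\}=\{m_j(1+t_j),m_j(1-t_j)\}$. Conversely, to an atom $t>0$ of mass $m$ we assign two points, with $\mathbf p$-masses $m(1\pm t)/2$ and $\mathbf r$-masses $m(1\mp t)/2$. To an atom at $0$ of mass $m$ we assign one point with both masses equal to $m$.\qed

We call the pair just constructed the \emph{mirror pair} of $\mu$.

\begin{Lem}\label{second}
The functions $\phi_r,\psi_q$ and their first derivatives vanish at $0$. With $t=\tanh\theta$, $a\equiv|r-2|$ and $b\equiv|2q-1|$, we have
\begin{equation}\label{dd}
\phi_r''(t)=r\,w_r(\theta)\cosh^3\theta,\qquad \psi_q''(t)=8q\cosh(b\theta)\cosh^3\theta,\qquad
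w_r(\theta)\equiv\frac{\cosh a\theta}{\cosh^{r+1}\theta}.
\end{equation}
\end{Lem}

\Proof Both functions are even and vanish at $0$. We have $\phi_r''=\frac r2\{(1+t)^{r-2}+(1-t)^{r-2}\}$, and $f=(1+t)^q(1-t)^{1-q}$ satisfies $f''=4q(q-1)f/(1-t^2)^2$. It remains to substitute $1\pm t=e^{\pm\theta}/\cosh\theta$.\qed

Thus $\phi_r$ and $\psi_q$ are strictly increasing. Their limits at $t=1$ are
\[
Y\equiv\phi_r(1)=\frac{2^{r-1}-1}{r-1},\qquad
X\equiv\psi_q(1)=\begin{cases}2/(1-q),&q<1,\\ \infty,&q\ge1.\end{cases}
\]

\section{Bounds by one Jeffreys-Tsallis divergence}

\subsection{The optimal bounds}

\begin{Def}
Let $B=B_{r,q}\equiv\phi_r\circ\psi_q^{-1}$ on $[0,X)$, and let
\[
\kappa\equiv r^2-5r+3-(2q-1)^2 .
\]
We distinguish three regions of parameters:
\[
\mathrm{(I)}\ \ \kappa\le0;\qquad
\mathrm{(II)}\ \ \kappa>0,\ r>\min\{q,1-q\};\qquad
\mathrm{(III)}\ \ r\le\min\{q,1-q\}.
\]
\end{Def}

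We say that a function on an open interval has \emph{sign $(+,-)$} if it is positive to the left of some interior point and negative to the right of it. The first lemma describes Taneja's ratio for all positive parameters.

\begin{Lem}\label{ratio}
The three regions partition the quadrant $r,q>0$. On $(0,1)$, the derivative of $g\equiv\phi_r''/\psi_q''$ is negative in (I), has sign $(+,-)$ in (II), and is positive in (III). In (II) we have $g(t)\to0$ as $t\to1$.
\end{Lem}

\Proof By (\ref{dd}),
\[
\Lambda(\theta)\equiv\frac{d\log g}{d\theta}=a\tanh a\theta-(r+1)\tanh\theta-b\tanh b\theta .
\]
Note that $\kappa=a^2-(r+1)-b^2$. Put $\lambda\equiv\Lambda(\infty)=a-r-1-b$. Then $\lambda\ge0$ if and only if $1-2r\ge b$, which is condition (III).

If $a\le\max\{1,b\}$, then $\Lambda$, $\kappa$ and $\lambda$ are all negative, and the assertion holds. Let $a>\max\{1,b\}$. For $0<c<a$, the function $\tanh c\theta/\tanh a\theta$ has logarithmic derivative
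\[
\frac{2c}{\sinh2c\theta}-\frac{2a}{\sinh2a\theta}>0 .
\]
Hence $\Lambda(\theta)/\tanh a\theta$ decreases strictly from $\kappa/a$ to $\lambda$. In particular $\lambda\ge0$ forces $\kappa>0$, and the three statements on signs follow. In (II) we have $\lambda<0$, so $g\to0$.\qed

\begin{Lem}\label{shape}
We have $B'(0+)=r/(8q)$. On $(0,X)$ we have $B''<0$ in (I) and $B''>0$ in (III). In (II) the following statements hold.
\begin{itemize}
\item[(i)] $B''$ has sign $(+,-)$, and $B'(X-)=0$.
\item[(ii)] $(\phi_r/\psi_q)'$ has sign $(+,-)$. Its zero $t_*$, the only solution in $(0,1)$ of $\phi_r'\psi_q=\phi_r\psi_q'$, satisfies $B''<0$ on $[\psi_q(t_*),X)$.
\item[(iii)] If $q<1$ and $Y/X>r/(8q)$, then the equation $B(y)+B'(y)(X-y)=Y$ has exactly one solution $x_\circ\in(0,X)$, and $B''>0$ on $(0,x_\circ]$.
\end{itemize}
\end{Lem}

\Proof We use the l'Hospital rule for monotonicity (cf. \cite{Pin}). Let $F,G$ be smooth, with $F(0)=G(0)=0$ and $G'>0$ on $(0,1)$, and let $h=F'/G'$ be bounded near $0$. Then $E\equiv hG-F$ satisfies
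\[
E(0+)=0,\qquad E'=h'G,\qquad (F/G)'=G'E/G^2 .
\]
So a constant sign of $h'$ is inherited by $(F/G)'$. If $h'$ has sign $(+,-)$, then $(F/G)'$ either is positive, or has sign $(+,-)$ with its zero strictly to the right of that of $h'$.

We apply this to $h_1\equiv\phi_r'/\psi_q'=B'\circ\psi_q$, for which $h_1(0+)=g(0)=r/(8q)$. Lemma \ref{ratio} then settles (I) and (III).

(i) Since $\psi_q''\ge8q(1-t^2)^{-3/2}$, we have $\psi_q'\to\infty$ as $t\to1$. Together with $g\to0$ this gives $h_1\to0$. Hence $h_1'$ cannot be everywhere positive, and it has sign $(+,-)$.

(ii) We apply the rule to $h_0\equiv\phi_r/\psi_q$. If $h_0'$ were everywhere positive, we would have $h_1>h_0>r/(8q)$, contrary to $h_1\to0$. So $h_0'$ has sign $(+,-)$, and its zero lies to the right of that of $h_1'$.

(iii) The function $P(y)\equiv B(y)+B'(y)(X-y)-Y$ satisfies $P(0+)<0$ and $P(X-)=0$, and $P'(y)=B''(y)(X-y)$ has sign $(+,-)$. Therefore $P$ has exactly one zero, and it lies where $B''>0$.\qed

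\begin{Def}
We put
\[
(C_{r,q},\,x_*)\equiv\begin{cases}
\big(r/(8q),\ 0\big)&\text{in (I)},\\
\big(\phi_r(t_*)/\psi_q(t_*),\ \psi_q(t_*)\big)&\text{in (II)},\\
\big(Y/X,\ X\big)&\text{in (III)},
\end{cases}
\qquad
U_{r,q}(x)\equiv\begin{cases}C_{r,q}\,x,&x\le x_*,\\ B(x),&x>x_*.\end{cases}
\]
For $q\ge1$ we put $L_{r,q}\equiv0$. For $q<1$, let $x_\circ=0$ if $Y/X\le r/(8q)$ (this includes (I)), let $x_\circ=X$ in (III), and otherwise let $x_\circ$ be as in Lemma \ref{shape} (iii). We then put
\[
L_{r,q}(x)\equiv\begin{cases}B(x),&x\le x_\circ,\\[1mm]
B(x_\circ)+\dfrac{Y-B(x_\circ)}{X-x_\circ}(x-x_\circ),&x>x_\circ.\end{cases}
\]
Both functions are considered on $[0,X)$.
\end{Def}

We can now state the first main result.

\begin{The}\label{main1}
For all $r,q>0$ and every pair,
\begin{equation}\label{best}
L_{r,q}(J_q)\le JS_r\le U_{r,q}(J_q).
\end{equation}
For each $x\in(0,X)$, the numbers $L_{r,q}(x)$ and $U_{r,q}(x)$ are the infimum and the supremum of $JS_r$ over all pairs with $J_q=x$. For $\mathbf p\neq\mathbf r$, the upper bound is attained exactly in the following cases:
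\begin{itemize}
\item[(a)] in (I) or (II), when $J_q>x_*$ and all $t_j$ are equal;
\item[(b)] in (II), when all $t_j$ belong to $\{0,t_*\}$.
\end{itemize}
\end{The}

\Proof We omit the subscripts. By Lemma \ref{shape}, $U$ is differentiable and concave, and $U\ge B$. Let $x=J_q>0$ and let $\ell$ be the tangent of $U$ at $x$. Lemma \ref{rep} gives
\[
JS_r=\int B(\psi)\,d\mu\le\int\ell(\psi)\,d\mu=U(x).
\]
Equality holds if and only if $\psi$ maps every atom of $\mu$ into $\{y\in[0,X):B(y)=\ell(y)\}$. This set is $\{x\}$ if $x>x_*$. If $x\le x_*$, it is $\{0,x_*\}$ in (II) and $\{0\}$ in (III). This proves the upper bound and its equality cases.

The function $L$ is convex. By Jensen's inequality, the lower bound will follow from $L\le B$. This is clear for $q\ge1$ and in (III). If $q<1$ and $x_\circ=0$, then $\phi/\psi$ is decreasing, or first increasing and then decreasing. Hence $\phi/\psi\ge\min\{r/(8q),Y/X\}=Y/X$, which says that $L\le B$. In the remaining case, $B-L$ is first convex and then concave on $[x_\circ,X]$, has a double zero at $x_\circ$, and vanishes at $X$. So it is nonnegative.

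For optimality we use mirror pairs. Where $U(x)$ or $L(x)$ equals $B(x)$, it is attained by the point mass at $\psi^{-1}(x)$. The linear part of $U$ in (II) is attained by $(1-x/x_*)\delta_0+(x/x_*)\delta_{t_*}$. A linear part joining $(\psi(s),\phi(s))$ to $(X,Y)$ is approached, as $t\to1$, by the mixture of $\delta_s$ and $\delta_t$ for which $\int\psi\,d\mu=x$. For $q\ge1$, this mixture with $s=0$ gives $JS_r=x\phi(t)/\psi(t)\to0$.\qed

\subsection{Comparison with the earlier bounds}

\begin{Cor}\label{compare}
\begin{itemize}
\item[(i)] For $0<r\le q$ and $0<x<X$, we have
\[
U_{r,q}(x)<G(x)\equiv-\ln_r\frac{1+\exp_q(-x/2)}2 .
\]
\item[(ii)] For all $r,q>0$, the smallest constant $C$ such that $JS_r\le CJ_q$ for all pairs is $C_{r,q}$. For $q=(1+r)/2$ it is less than $1/4$, and
\[
C_{r,\frac{1+r}2}=\frac r{4(1+r)}\quad\Big(r\ge\frac35\Big),\qquad
C_{r,\frac{1+r}2}=\frac{1-2^{r-1}}4\quad\Big(r\le\frac13\Big).
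\]
\end{itemize}
\end{Cor}

\Proof (i) With $z=\exp_q(-x/2)$ we have $G'(x)=2^{r-2}z^q(1+z)^{-r}$, which is strictly increasing in $z$. So $G$ is strictly concave on its whole domain, and $G(0)=0$. As in \cite{FM}, Jensen's inequality for the mirror pair of $\delta_t$, $t>0$, gives
\[
\phi_r(t)=\sum_{j=1}^2p_j\,G\Big(-2\ln_q\frac{r_j}{p_j}\Big)<G(\psi_q(t)).
\]
Thus $B<G$ on $(0,X)$. For $0<x<x_*$ we get $U_{r,q}(x)\le(x/x_*)G(x_*-)<G(x)$.

(ii) By Lemma \ref{rep} the best constant is $\sup\phi_r/\psi_q$, which equals $C_{r,q}$ by Lemma \ref{shape}. For $q=(1+r)/2$ we have $\kappa=3-5r$, and (III) means $r\le1/3$. This gives the two formulas. For $1/3<r<3/5$ the constant is attained by a pair with $\mathbf p\ne\mathbf r$. For such a pair $JS_r<\frac14J_{(1+r)/2}$, because $\ln_r\frac{1+z}2>\ln_r\sqrt z=\frac12\ln_{(1+r)/2}z$ for $z\ne1$.\qed

\begin{Rem}
On the diagonal $q=r$, the regions (I), (II) and (III) are $r\ge2/3$, $1/2<r<2/3$ and $r\le1/2$. So all three occur within the range of (\ref{FM}). For $q=r=1$ we obtain the optimal form of Crooks' inequality:
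\[
JS_1\le\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2,\qquad\text{where}\quad 2t\log\frac{1+t}{1-t}=J_1 .
\]
\end{Rem}

\section{Bounds by several Jeffreys-Tsallis divergences}

The right side of (\ref{FM}) involves two Jeffreys-Tsallis divergences. We therefore ask what any finite number of them say jointly about $JS_r$. Since $J_q/q=J_{1-q}/(1-q)$ for $0<q<1$, the following condition involves no loss of generality.

\begin{Def}
Orders $q_1,\dots,q_k>0$ are admissible if the numbers $b_i\equiv|2q_i-1|$ satisfy $b_1<\dots<b_k$.
\end{Def}

\subsection{Chebyshev systems}

Continuous functions $(u_0,\dots,u_k)$ form a \emph{positive Chebyshev system} on an interval if $\det[u_i(s_j)]>0$ for all points $s_0<\dots<s_k$ of it. The \emph{index} of a finitely supported measure on $[0,T]$ is the number of its atoms, those in $(0,T)$ being counted twice. (This is twice the index used in \cite{KS}.) We quote the classical theorem on principal representations.

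\begin{Lem}[Markov-Krein; {\cite[Chapters II and III]{KS}}]\label{MK}
Let $(1,u_1,\dots,u_k)$ be a positive Chebyshev system on $[0,T]$, and let $\mu$ be a finitely supported probability measure on $[0,T]$. Let $V$ be the set of probability measures on $[0,T]$ with the same moment vector $(\int u_i\,d\mu)_{i=1}^k$.
\begin{itemize}
\item[(a)] If $\mu$ has index at most $k$, then $V=\{\mu\}$.
\item[(b)] Otherwise, every vector near the moment vector of $\mu$ is the moment vector of a finitely supported probability measure on $[0,T]$. Moreover, $V$ contains exactly two measures of index $k+1$: a measure $\underline\mu$ with no atom at $T$, and a measure $\overline\mu$ with an atom at $T$.
\item[(c)] If, in case (b), $(1,u_1,\dots,u_k,\Omega)$ is also a positive Chebyshev system, then the integral of $\Omega$ is minimized over $V$ exactly at $\underline\mu$, and maximized exactly at $\overline\mu$.
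\end{itemize}
\end{Lem}

We have to verify these hypotheses for our functions. The next lemma reduces the task to second derivatives.

\begin{Lem}\label{lift}
Let $f_1,\dots,f_m$ be continuous on $[0,T]$ and of class $C^2$ on $[0,T)$, with $f_i'(0)=0$. If $(f_1'',\dots,f_m'')$ is a positive Chebyshev system on $[0,T)$, then $(1,f_1,\dots,f_m)$ is one on $[0,T]$.
\end{Lem}

\Proof Subtracting consecutive columns, we get for $0<y_1<\dots<y_m<T$
\[
\det[f_i'(y_j)]=\int_0^{y_1}\int_{y_1}^{y_2}\cdots\int_{y_{m-1}}^{y_m}\det[f_i''(v_j)]\,dv_m\cdots dv_1>0 .
\]
In the same way, the determinant of $(1,f_1,\dots,f_m)$ at $s_0<\dots<s_m$ is the integral of $\det[f_i'(y_j)]$ over $\prod_j(s_{j-1},s_j)$. The case $s_m=T$ follows by monotone convergence.\qed

The following lemma is the key step. We write $w_r$ as a mixture of Gaussians and then use the composition formula of total positivity \cite{Kar}.

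\begin{Lem}\label{key}
Let $0\le b_1<\dots<b_k$. Then $(\cosh b_1\theta,\dots,\cosh b_k\theta)$ is a positive Chebyshev system on $[0,\infty)$. If $1\le r\le3$, so is $(w_r,\cosh b_1\theta,\dots,\cosh b_k\theta)$.
\end{Lem}

\Proof For $0\le x_1<\dots<x_m$ and $0\le y_1<\dots<y_m$, the Cauchy-Binet formula gives
\begin{equation}\label{tp}
\det[\cosh x_iy_j]=\sum_{0\le n_1<\dots<n_m}\frac{\det[x_i^{2n_l}]\,\det[y_j^{2n_l}]}{(2n_1)!\cdots(2n_m)!}>0 .
\end{equation}
Indeed, these generalized Vandermonde determinants are nonnegative, and the term with $n_l=l-1$ is positive. This proves the first assertion.

Let $1\le r\le3$, so that $0\le a\le1$. With $\gamma_n=\pi^2(n-\frac12)^2$, the product formula $\cosh\sqrt u=\prod_{n\ge1}(1+u/\gamma_n)$ yields
\[
w_r(\sqrt u)=\prod_{n\ge1}\Big(a^2+\frac{1-a^2}{1+u/\gamma_n}\Big)\Big(1+\frac u{\gamma_n}\Big)^{-r}.
\]
The first factor is the Laplace transform of a mixture of $\delta_0$ and an exponential law. The second is that of a gamma law. By the continuity theorem for Laplace transforms \cite[XIII.1]{Fel},
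\[
w_r(\theta)=\int e^{-s\theta^2}\,d\rho(s)
\]
for a probability measure $\rho$ on $[0,\infty)$. Here $\rho(\{0\})=w_r(\infty)=0$.

The determinant is linear in its first row, so it suffices to treat $e^{-s\theta^2}$, $s>0$, in place of $w_r$. Fix $0\le\theta_0<\dots<\theta_k$ and multiply column $j$ by $e^{s\theta_j^2}$. The first row becomes $(1,\dots,1)$. For the other rows we use the Gaussian integral
\[
e^{s\theta^2}\cosh b\theta=\int_0^\infty K(\beta,b)\cosh\beta\theta\,d\beta,\qquad
K(\beta,b)\equiv\frac{e^{-(\beta^2+b^2)/(4s)}}{\sqrt{\pi s}}\cosh\frac{\beta b}{2s}.
\]
Put $\beta_0=0$. By multilinearity and antisymmetry in these rows, the determinant becomes
\[
\int_{0<\beta_1<\dots<\beta_k}\det[K(\beta_l,b_i)]_{i,l=1}^k\ \det[\cosh\beta_l\theta_j]_{l,j=0}^k\ d\beta_1\cdots d\beta_k .
\]
Both determinants in the integrand are positive by (\ref{tp}).\qed

\subsection{The optimal bounds}

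Our second main result is the following.

\begin{The}\label{main2}
Let $k\ge1$, let $q_1,\dots,q_k$ be admissible, and let $(\mathbf p,\mathbf r)$ be a pair with measure $\mu$.
\begin{itemize}
\item[(i)] There is exactly one $\mu_k\in\mathcal M$ such that $N(\mu_k)\le k+1$ and
\[
\int\psi_{q_i}\,d\mu_k=J_{q_i}\pr,\qquad i=1,\dots,k.
\]
\item[(ii)] For $1\le r\le3$ we have
\begin{equation}\label{alt}
(-1)^k\Big(JS_r\pr-\int\phi_r\,d\mu_k\Big)\ge0,
\end{equation}
with equality if and only if $\mu=\mu_k$. Thus, among all pairs with these $k$ divergences, the mirror pair of $\mu_k$ maximizes $JS_r$ for odd $k$ and minimizes it for even $k$.
\end{itemize}
Conversely, for every $r>0$ outside $[1,3]$, inequality (\ref{alt}) fails for some $k$, some admissible orders and some pair.
\end{The}

\Proof (i) By Lemmas \ref{second}, \ref{lift} and \ref{key}, $(1,\psi_{q_1},\dots,\psi_{q_k})$ is a positive Chebyshev system on $[0,T]$ for every $T<1$. For measures supported in $[0,T)$, the index equals $N$. Choose $T$ larger than all atoms of $\mu$. In case (a) of Lemma \ref{MK} we take $\mu_k=\mu$, and in case (b) we take $\mu_k=\underline\mu$.

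Given two candidates, enlarge $T$ beyond their atoms as well. In case (a) both equal $\mu$. In case (b) neither can have index at most $k$, by (a), so both equal $\underline\mu$.

(ii) Moving $w_r$ from the first row to the last multiplies the determinant in Lemma \ref{key} by $(-1)^k$. Hence, by Lemmas \ref{second} and \ref{lift},
\begin{equation}\label{sys}
(1,\psi_{q_1},\dots,\psi_{q_k},(-1)^k\phi_r)
\end{equation}
is a positive Chebyshev system on $[0,T]$. The assertion follows from Lemma \ref{MK} (a) and (c).

For the converse, let $r\notin[1,3]$, so that $a>1$. The function $W(u)\equiv w_r(\sqrt u)=\sum_nW_nu^n$ is analytic for $|u|<\pi^2/4$, and $W_0=1$. Now
\[
W(-y^2)=\frac{\cos ay}{\cos^{r+1}y}
\]
vanishes at $y=\pi/(2a)<\pi/2$. Therefore $(-1)^kW_k<0$ for some $k\ge1$. Write $\prod_{i=1}^k(z-b_i^2)=\sum_{n=0}^ke_nz^n$. Choose $0<b_1<\dots<b_k$ so small that
\[
S\equiv\sum_{n=0}^ke_n(2n)!\,W_n
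\]
has the sign of $W_k$, and put $q_i=(1+b_i)/2$.

Let $A$ be the matrix of the Taylor coefficients of orders $0,\dots,k$ of the functions $\cosh b_1\sqrt u,\dots,\cosh b_k\sqrt u,W(u)$. Multiply its column $n$ by $(2n)!$, and then replace the last column by the combination of all columns with coefficients $e_n$. This shows that $\det A$ is a positive multiple of $S\prod_{i<j}(b_j^2-b_i^2)$, so its sign is $(-1)^{k+1}$.

By divided differences, the determinant of these functions at $u_0<\dots<u_k$, divided by $\prod_{i<j}(u_j-u_i)$, tends to $\det A$ as all nodes tend to $0$. Lemmas \ref{second} and \ref{lift} now show that $(1,\psi_{q_1},\dots,\psi_{q_k},(-1)^{k+1}\phi_r)$ is a positive Chebyshev system on $[0,T]$ for small $T$. By Lemma \ref{MK} (c), inequality (\ref{alt}) is strictly reversed for every $\mu\in\mathcal M$ supported in $[0,T)$ with $N(\mu)>k+1$.\qed

It remains to find the other end of the range. If $N(\mu)\le k$, then the $k$ divergences determine $\mu$, and hence $JS_r$. Otherwise we have the following result, in which $\mu_{k-1}$ refers to $q_1,\dots,q_{k-1}$ and $\mu_0\equiv\delta_0$.

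\begin{Prop}\label{other}
In the setting of Theorem \ref{main2}, let $1\le r\le3$ and $N(\mu)\ge k+1$. If $q_k\ge1$, let $\nu=\mu_{k-1}$. If $q_k<1$, let $\nu$ be the measure $\overline\mu$ of Lemma \ref{MK} for $(1,\psi_{q_1},\dots,\psi_{q_k})$ on $[0,1]$. Then the supremum of $(-1)^kJS_r$ over all pairs with the given values of $J_{q_1},\dots,J_{q_k}$ equals $(-1)^k\int\phi_r\,d\nu$.
\end{Prop}

\Proof Let $x=(x_1,\dots,x_k)$ be the vector of given values. In each case we prove the bound and construct measures $\nu_t\in\mathcal M$ such that, as $t\to1$, their moment vectors $x(t)$ tend to $x$ and $\int\phi_r\,d\nu_t\to\int\phi_r\,d\nu$.

If $q_k<1$, then all $q_i<1$, and all our functions are continuous on $[0,1]$. Lemma \ref{lift} applies with $T=1$, so the bound is Lemma \ref{MK} (c) for the system (\ref{sys}). We obtain $\nu_t$ by moving the atom of $\nu$ at $1$ to $t$.

If $q_k\ge1$, the bound is (\ref{alt}) with $k-1$ in place of $k$. Moreover $c\equiv x_k-\int\psi_{q_k}\,d\nu\ge0$, by Lemma \ref{MK} (c) with $\Omega=\psi_{q_k}$. Both facts are trivial for $k=1$. As $t\to1$, we have $\psi_{q_k}(t)\to\infty$ and $\psi_{q_i}(t)/\psi_{q_k}(t)\to0$ for $i<k$. So we may take $\nu_t=(1-\varepsilon)\nu+\varepsilon\delta_t$ with $\varepsilon=c/\psi_{q_k}(t)$.

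Finally we correct the moments, if $x(t)\neq x$. Put $\eta=|x-x(t)|^{1/2}$. Apply Lemma \ref{MK} (b) to $\mu$ on some $[0,T]$ with $T<1$. For $t$ near $1$, it gives $\nu_t'\in\mathcal M$ with moment vector $x+(1-\eta)(x-x(t))/\eta$. The measure $(1-\eta)\nu_t+\eta\nu_t'$ has moment vector exactly $x$. Its integral of $\phi_r$ differs from that of $\nu_t$ by at most $\eta Y\to0$.\qed

The case $k=2$ gives the best bounds that use both divergences appearing in (\ref{FM}).

\begin{Cor}\label{two}
Let $1\le r\le3$, $s=(1+r)/2$, $q>s$ and $\mathbf p\ne\mathbf r$. Let $t\in(0,1)$ be the unique solution of $\psi_q(t)/\psi_s(t)=J_q/J_s$. Then
\[
\frac{\phi_r(t)}{\psi_s(t)}\,J_s\le JS_r\le\phi_r\big(\psi_s^{-1}(J_s)\big),
\]
and neither bound can be improved at any attainable value of $(J_s,J_q)$.
\end{Cor}

\Proof Take $q_1=s$ and $q_2=q$. Then $\mu_1$ is the point mass at $\psi_s^{-1}(J_s)$, and $\mu_2=(1-\varepsilon)\delta_0+\varepsilon\delta_t$ with $\varepsilon\psi_s(t)=J_s$ and $\varepsilon\psi_q(t)=J_q$. The solution $t$ is unique because $\psi_q/\psi_s$ is strictly increasing, by (\ref{dd}) and two applications of the rule in the proof of Lemma \ref{shape}. Now apply Theorem \ref{main2} and Proposition \ref{other}. If $N(\mu)=2$, the two bounds coincide.\qed

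\begin{Rem}
For $\mathbf p=\{0.4,0.1,0.45,0.05\}$ and $\mathbf r=\{0.1,0.4,0.05,0.45\}$ we have $JS_1\simeq0.280$. Corollary \ref{two} with $r=1$ and $q=2$ gives the approximate bounds $0.279$ and $0.286$. Crooks' upper bound is about $0.451$.
\end{Rem}

\section{Dual symmetric divergences}

\begin{Def}[\cite{FM}]
For $0\le r\le2$, the dual symmetric divergences are
\begin{align*}
J_r^{(ds)}&\equiv D_r\pr+D_{2-r}(\mathbf r\|\mathbf p),\\
JS_r^{(ds)}&\equiv\frac12D_r\Big(\mathbf p\Big\|\frac{\mathbf p+\mathbf r}2\Big)+\frac12D_{2-r}\Big(\mathbf r\Big\|\frac{\mathbf p+\mathbf r}2\Big).
\end{align*}
\end{Def}

For $1<r\le2$ we have $-\ln_{2-r}z\le-\ln_rz$ for all $z>0$ \cite[Lemma 3.10]{FM}. Hence $JS_r^{(ds)}\le JS_r\le U_{r,q}(J_q)$ for every $q>0$. By Corollary \ref{compare}, this sharpens the bound $JS_r^{(ds)}\le G(J_q)$ proved for $q\ge r$ in \cite[Theorem 3.11]{FM}.

Open problem 3.14 of \cite{FM} asks whether
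\begin{equation}\label{conj}
JS_r^{(ds)}\le-\ln_r\frac{1+\exp_r(-\frac12J_r^{(ds)})}2
\end{equation}
holds for $r\in[0,2]\setminus\{1\}$. In this generality the answer is negative.

\begin{Prop}
For every $r\in[6/7,1)$ there is a two-point pair for which the right side of (\ref{conj}) is defined and is smaller than the left side.
\end{Prop}

\Proof Put $\varepsilon=1-r\le1/7$, $d=(\sqrt2-1)^{1/\varepsilon}$ and $t=(1-d)/(1+d)$. Take $p_1=r_2=1/(1+d)$ and $p_2=r_1=d/(1+d)$. Since $\sinh(\varepsilon\log d)=-1$, we get
\[
J_r^{(ds)}=\frac2\varepsilon\sum_jp_j\sinh\Big(\varepsilon\log\frac{p_j}{r_j}\Big)=\frac{2t}\varepsilon .
\]
So $\exp_r(-\frac12J_r^{(ds)})=(1-t)^{1/\varepsilon}$ is defined and positive. The right side of (\ref{conj}) is therefore less than
\[
\frac{1-2^{-\varepsilon}}\varepsilon\le\log2-\frac{\varepsilon\log^22}2+\frac{\varepsilon^2\log^32}6<\log2-0.23\,\varepsilon .
\]
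On the other hand, $\log 2p_1\ge\log2-d>0$ and $2p_2\ge d$, whence
\[
JS_r^{(ds)}=\frac1\varepsilon\sum_jp_j\sinh(\varepsilon\log2p_j)\ge(1-d)(\log2-d)-\frac d\varepsilon\ge\log2-d\Big(2+\frac1\varepsilon\Big).
\]
The function $M(M+2)(\sqrt2-1)^M$ decreases for $M\ge7$, and its value at $7$ is less than $0.14$. Taking $M=1/\varepsilon$, we obtain $JS_r^{(ds)}>\log2-0.14\,\varepsilon$.\qed

\section{Concluding remarks}

With one prescribed Jeffreys-Tsallis divergence, the best bounds on $JS_r$ are now known for all positive parameters. With several, we have found them for $1\le r\le3$. Outside this interval (\ref{alt}) fails for suitable orders, and we have not determined the extremal pairs for $k\ge2$. We have also not decided (\ref{conj}) for $r<6/7$ or for $1<r\le2$.

\end{document}
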